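\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{How to Bound the Shares for the V\'amos Access Structure $V_0$ by Hand}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G\"urp{\i}nar and Romashchenko showed that every perfect secret sharing scheme for the access structure $V_0$ on the V\'amos matroid has information ratio at least $561/491$. Their proof is a computer-generated combination of more than a thousand equalities and inequalities. We prove the slightly stronger bound $8/7$ by hand, from the chain rule and two conditionally independent copies. A short optional step raises the bound for the same access structure to $54/47$.
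\end{abstract}

\section{Introduction}

The entropies of jointly distributed random variables obey the \emph{Shannon type} inequalities, that is, the consequences of $I(X;Y|Z)\ge0$. Zhang and Yeung \cite{zy98} found a linear inequality for entropies that is not of this type, and many others have followed, see \cite{mmrv,dfz,csirmaz}. A standard test of their strength is secret sharing on the V\'amos matroid. Here Shannon type inequalities give only the trivial lower bound $1$ on the ratio between the size of the largest share and the size of the secret. Non-Shannon type inequalities give a constant above $1$, see \cite{blp}.

The later improvements of this constant rely on linear programming. For the access structure known as $V_0$, G\"urp{\i}nar and Romashchenko \cite[Theorem~2]{gr} obtained $561/491$ from a linear program with $2^{12}-1$ unknowns. The dual solutions that certify this value combine more than $10^3$ constraints. The subsequent papers \cite{g22,g24} develop the same computer-assisted method. We are not aware of an earlier proof of this bound that avoids a machine-generated certificate.

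In this paper we give such a proof, for the bound $8/7>561/491$ (Theorem~\ref{th:main}). Suppose that the secret has entropy $1$ and every share has entropy at most $1+\eps$. We introduce two auxiliary random variables and show that one conditional mutual information $\gamma$ satisfies
\[
 1-6\eps\ \le\ \gamma\ \le\ 8\eps-1 .
\]
Hence $\eps\ge1/7$. The argument is self-contained; in particular, it quotes no non-Shannon type inequality. Section~\ref{sec:extra}, which is not needed for this result, improves the bound to $54/47$.

Our two auxiliary variables come from the work of Dougherty, Freiling, and Zeger \cite{dfz}. Together with a third variable, they are the copies behind the inequality
\begin{align*}
2I(A;B)\le{}&3I(A;B|C)+3I(A;C|B)+2I(B;C|A)\\
&+2I(A;B|D)+2I(C;D),
\end{align*}
which was found there by a computer search. We took the copy steps from Csirmaz's table \cite[Appendix~B, entry~1]{csirmaz}. We add two things. Lemma~\ref{lemma:two} analyzes this construction directly, with a symmetry in place of the third variable. Lemma~\ref{lemma:key} uses the fact that in our application $B$ is a pair of shares: by splitting the pair, it replaces the terms $I(A;B|D)$ and $I(C;D)$ with two terms of size at most $\eps$ each.

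\subsection*{Notation:}
All random variables have finite ranges. Juxtaposition denotes a tuple, so $AB=(A,B)$, and $S_V=(S_i)_{i\in V}$. Expanding $I(X;UY|K)$ by the chain rule in both orders, we get two rules that are used throughout. First,
\begin{equation}\label{eq:via}
 I(X;Y|K)\le I(X;U|K)+I(X;Y|UK).
\end{equation}
Second, if $I(X;Y|UK)=0$, then
\begin{equation}\label{eq:drop}
 I(X;U|YK)\le I(X;UY|K)=I(X;U|K).
\end{equation}

\section{Copy Lemma}

The following construction goes back to \cite{zy98}; see also \cite[Lemma~2]{dfz}.

\begin{lemma}[\textbf{Copy Lemma}]
Every joint distribution $(X,Y,K)$ can be extended by a variable $X'$ such that $(X',K)$ is distributed as $(X,K)$ and $I(X';XY|K)=0$.
\end{lemma}
\begin{IEEEproof}
Give the outcome $(x,y,k,x')$ the probability
$\Pr[X=x,Y=y,K=k]\cdot\Pr[X=x'\,|\,K=k]$.
\end{IEEEproof}

We call $X'$ a \emph{copy of $X$ over $K$}. The tuple $Y$ always consists of all the other variables under consideration.

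\section{Two Copies and a Symmetry}\label{sec:two}

In this section $(A,B,C)$ is an arbitrary triple of random variables. We extend it in two steps:
\begin{equation}\label{eq:copies}
\begin{array}{l}
R\text{ is a copy of }C\text{ over }AB,\\
T\text{ is a copy of }B\text{ over }ACR.
\end{array}
\end{equation}
Given $AB$, the variables $C$ and $R$ are independent and identically distributed, so swapping them preserves the distribution of $(A,B,C,R)$. (This property of copies is well known, see, e.g., \cite[Section~VI]{chang}.) The conditional distribution of $B$ given $(A,C,R)$, from which $T$ is drawn, is then symmetric in $C$ and $R$ as well. Thus the swap preserves the distribution of all five variables. In particular,
\begin{equation}\label{eq:sym}
 I(T;C|AB)=I(T;R|AB).
\end{equation}

\begin{lemma}\label{lemma:two}
Let $\alpha=I(B;C|A)$, $\beta=I(A;C|B)$, and $\gamma=I(A;B|CR)$. Then
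\[
 I(T;BC|A)+I(T;AC|B)\le 2\alpha+2\beta+\gamma .
\]
\end{lemma}
\begin{IEEEproof}
From \eqref{eq:drop} and the definition of a copy we have
\begin{align*}
 I(R;B|AC)&\le I(R;B|A)=\alpha,\\
 I(R;A|BC)&\le I(R;A|B)=\beta,\\
 I(T;A|BCR)&\le I(T;A|CR)=\gamma.
\end{align*}
We split $I(T;AC|B)=I(T;C|B)+I(T;A|BC)$ and apply \eqref{eq:via} to each part:
\begin{align*}
 I(T;C|B)&\le \beta+I(T;C|AB),\\
 I(T;A|BC)&\le I(R;A|BC)+I(T;A|BCR)\le\beta+\gamma.
\end{align*}
Since $I(R;C|AB)=0$, it follows from \eqref{eq:sym} and \eqref{eq:via} that $I(T;C|AB)\le I(T;R|ABC)$. Therefore
\[
 I(T;AC|B)\le 2\beta+\gamma+I(T;R|ABC).
\]
It remains to add $I(T;BC|A)$ to both sides and to note that
\begin{align*}
 &I(T;BC|A)+I(T;R|ABC)=I(T;BCR|A)\\
 &\qquad=I(T;CR|A)=I(B;CR|A)\\
 &\qquad=\alpha+I(R;B|AC)\le2\alpha,
\end{align*}
where the middle line holds by the definition of $T$.
\end{IEEEproof}

\section{Secret Sharing on the V\'amos Matroid}

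A \emph{perfect secret sharing scheme} \cite{blakley,shamir} for the parties $1,\ldots,7$ is a joint distribution of a secret $S_0$, with $H(S_0)>0$, and of shares $S_1,\ldots,S_7$ such that
\begin{itemize}
\item[(i)] $H(S_0|S_V)=0$ for each qualified set $V$ of parties;
\item[(ii)] $H(S_0|S_V)=H(S_0)$ for each unqualified set $V$.
\end{itemize}
Its \emph{information ratio} is $\max_{i\ge1}H(S_i)/H(S_0)$.

In the access structure $V_0$, the qualified sets are $\{1,2,3\}$, $\{1,4,5\}$, and all sets of at least four parties other than
\[
 \{2,3,4,5\},\quad\{2,3,6,7\},\quad\{4,5,6,7\}.
\]
The infimum of the information ratio for $V_0$ is at most $4/3$, see \cite{mfp}. The table lists the successive constant lower bounds, following the account in \cite{gr}.

\begin{center}
\begin{tabular}{r|l}
\cite{blp}, 2008 & $11/10=1.1$\\
\cite{mb}, 2011 & $9/8=1.125$\\
\cite{gharahi}, 2013 & $67/59\approx1.135593$\\
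\cite{fkmp}, 2018 & $33/29\approx1.137931$\\
\cite{gr}, 2019 & $561/491\approx1.142566$\\
Theorem~\ref{th:main} & $8/7\approx1.142857$\\
Theorem~\ref{th:extra} & $54/47\approx1.148936$
\end{tabular}
\end{center}

From now on we fix a perfect scheme for $V_0$. We choose the base of the logarithm so that $H(S_0)=1$, write the information ratio as $1+\eps$, and put
\[
 A=S_2S_3,\quad B=S_4S_5,\quad C=S_0S_1,\quad D=S_6S_7 .
\]
We begin with routine estimates of the kind used in \cite{blp,mb}.

\begin{lemma}\label{lemma:small}
\begin{itemize}
\item[(a)] $I(A;C|B)\le\eps$ and $I(B;C|A)\le\eps$;
\item[(b)] $I(A;S_4|D)\le\eps$ and $I(B;C|S_4D)\le\eps$;
\item[(c)] $I(A;B|C)\le3\eps$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
If $V$ is unqualified and $V\cup\{i\}$ is qualified, then $I(S_i;S_0|S_V)=1$, and so
\begin{equation}\label{eq:excess}
 I(S_i;S_V)+H(S_i|S_0S_V)=H(S_i)-1\le\eps .
\end{equation}
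Each bound by $\eps$ below is an instance of \eqref{eq:excess}.

(a) Since $S_1B$ determines $S_0$,
\[
 I(A;C|B)=I(A;S_1|B)\le I(S_1;AB)\le\eps .
\]
The same holds with $A$ and $B$ exchanged.

(b) We have $I(A;S_4|D)\le I(S_4;AD)\le\eps$. Since $S_1S_4D$ determines $S_0$,
\[
 I(B;C|S_4D)=I(B;S_1|S_4D)\le I(S_1;BD)\le\eps .
\]

(c) By the chain rule,
\[
 I(A;B|C)\le I(S_2;S_4|C)+H(S_5|CS_4)+H(S_3|CS_2).
\]
The last two terms are at most $\eps$ each (take $V=\{1,4\}$ and $V=\{1,2\}$). As $S_0$ is independent of $S_1S_2S_4$, the first term equals $I(S_2;S_4|S_1)\le I(S_4;S_1S_2S_5)\le\eps$.
\end{IEEEproof}

Party $1$ can recover the secret with the help of either $A$ or $B$. The next lemma says that information which is nearly common to $A$ and $B$ is of little help to this party.

\begin{lemma}\label{lemma:key}
For every $Z$ jointly distributed with $(A,B,C)$,
\[
 I(S_0;Z|S_1)\le2\eps+I(Z;BC|A)+I(Z;AC|B).
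\]
\end{lemma}
\begin{IEEEproof}
The statement does not involve $D$. We may therefore draw $D$ from its conditional distribution given $ABC$, independently of $Z$, so that $I(Z;D|ABC)=0$.

The set $\{1,6,7\}$ is unqualified, so $I(S_0;D|S_1)=0$. By \eqref{eq:via},
\begin{align*}
 I(S_0;Z|S_1)&\le I(S_0;Z|S_1D)\le I(Z;C|D)\\
 &\le I(Z;S_4|D)+I(Z;C|S_4D).
\end{align*}
We apply \eqref{eq:via} to these two terms, with $U=A$ and $U=B$ respectively, and use Lemma~\ref{lemma:small}(b):
\begin{align*}
 I(Z;S_4|D)&\le I(A;S_4|D)+I(Z;S_4|AD)\\
 &\le\eps+I(Z;BCD|A),\\
 I(Z;C|S_4D)&\le I(B;C|S_4D)+I(Z;C|BD)\\
 &\le\eps+I(Z;ACD|B).
\end{align*}
Since $I(Z;D|ABC)=0$, we can delete $D$ from both final expressions.
\end{IEEEproof}

The following consequence is an analogue, for our scheme, of the five-variable form \cite{mmrv} of the Zhang--Yeung inequality. We keep one of its slack terms on the left.

\begin{lemma}\label{lemma:zy}
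If $I(Z;C|AB)=0$, then
\begin{align*}
 1+I(A;B|CZ)\le{}&3\eps+I(A;B|Z)\\
 &+I(A;Z|B)+I(B;Z|A).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Each of $S_1A$ and $S_1B$ determines $S_0$. Hence
\begin{align*}
 H(S_0|S_1Z)+I(A;B|CZ)&=I(A;B|S_1Z)\\
 &\le I(A;BC|Z)\\
 &\le I(A;B|Z)+\eps ,
\end{align*}
because $I(A;C|BZ)\le I(A;C|B)\le\eps$ by \eqref{eq:drop} and Lemma~\ref{lemma:small}(a). Under our assumption on $Z$, Lemma~\ref{lemma:key} reads
\[
 1-H(S_0|S_1Z)\le2\eps+I(B;Z|A)+I(A;Z|B).
\]
We add the two inequalities.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Every perfect secret sharing scheme for $V_0$ has information ratio at least $8/7$. In particular, the optimal information ratio of $V_0$ is greater than $561/491$.
\end{theorem}
\begin{IEEEproof}
Take $R$ and $T$ as in \eqref{eq:copies}, and let $\gamma=I(A;B|CR)$. The triple $(A,B,R)$ is distributed as $(A,B,C)$. So Lemma~\ref{lemma:zy} for $Z=R$ and Lemma~\ref{lemma:small}(a,c) give
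\begin{equation}\label{eq:R}
 1+\gamma\le5\eps+I(A;B|C)\le8\eps .
\end{equation}
The pair $(T,C)$ is distributed as $(B,C)$, whence $I(S_0;T|S_1)=I(S_0;B|S_1)=1$. So Lemma~\ref{lemma:key} for $Z=T$, Lemma~\ref{lemma:two}, and Lemma~\ref{lemma:small}(a) give
\begin{equation}\label{eq:T}
 1\le2\eps+2\alpha+2\beta+\gamma\le6\eps+\gamma .
\end{equation}
The sum of \eqref{eq:R} and \eqref{eq:T} is $2\le14\eps$. Finally, $8\cdot491=3928>3927=7\cdot561$.
\end{IEEEproof}

\begin{remark}
Like the linear program in \cite{gr}, this proof also covers \emph{almost entropic} points, i.e., limits of entropy profiles. Conditions (i) and (ii) enter only through a fixed number of linear relations between entropies. If they hold up to an error $\delta$, with $H(S_0)=1$, the same steps give $2\le14\eps+O(\delta)$, and we can let $\delta\to0$.
\end{remark}

\section{One More Copy}\label{sec:extra}

The estimate \eqref{eq:R} is weakest when $I(A;B|C)$ is close to $3\eps$. In that case a copy of $D$ does better than a copy of $C$.

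\begin{theorem}\label{th:extra}
Every perfect secret sharing scheme for $V_0$ has information ratio at least $54/47$.
\end{theorem}
\begin{IEEEproof}
Let $x=I(A;B|C)$. By \eqref{eq:R} and \eqref{eq:T},
\begin{equation}\label{eq:x}
 2\le11\eps+x .
\end{equation}
Lemma~\ref{lemma:zy}, applied to a copy of $D$ over $AB$, gives
\begin{equation}\label{eq:D}
 1\le3\eps+I(A;B|D)+I(A;D|B)+I(B;D|A).
\end{equation}
We bound the last three terms. Note that $H(A|C)=H(A|S_1)-1\le1+2\eps$ and $H(A|BD)\ge I(A;S_0|BD)=1$, and likewise with $A$ and $B$ exchanged. Thus
\begin{align*}
 x+I(A;D|B)&=H(A|C)-H(A|BD)+I(A;C|B)\\
 &\le3\eps,
\end{align*}
and symmetrically $x+I(B;D|A)\le3\eps$. Next, the chain rule gives
\[
 I(ABC;D)\ge I(S_0;S_6|AS_4)+I(S_0;S_7|S_2S_4S_6)=2 .
\]
Since $H(S_0|AD)=1$ and $H(C)\le2+\eps$, we obtain
\begin{align*}
 H(A|D)+1&\le H(ABC|D)\\
 &\le H(ABC)-2\le H(AB|C)+\eps .
\end{align*}
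Consequently,
\begin{align*}
 x+I(A;B|D)={}&H(A|C)+H(B|C)-H(A|BD)\\
 &+H(A|D)-H(AB|C)\le5\eps .
\end{align*}
Now \eqref{eq:D} yields $1\le14\eps-3x$. Adding three times \eqref{eq:x}, we get $7\le47\eps$.
\end{IEEEproof}

\section{Conclusion and perspectives}

\paragraph{The base of the second copy}
All copies used for $V_0$ in \cite{gr} are taken over $AB$, and $561/491$ is the exact optimum of the resulting linear program. Our second copy is taken over a tuple that contains the first one. It lies outside that program, which explains how a short argument can pass the computed optimum.

\paragraph{The remaining gap}
The optimal ratio for $V_0$ lies between $54/47$ and $4/3$. Lemma~\ref{lemma:key} suggests a concrete way to go further: construct a variable $Z$ that determines the secret together with $S_1$ and has a smaller value of $I(Z;BC|A)+I(Z;AC|B)$. We also never used the bounds on $H(S_6)$ and $H(S_7)$, and it is natural to ask whether they can help. We make no claim about the second access structure on the V\'amos matroid.

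\end{document}
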